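# Bias-Reduced Doubly Robust Inference with an Arbitrary Outcome Learner under a Correct Missingness Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Data-adaptive bias-reduced doubly robust estimation combines a parametric missingness model with a learning algorithm for the outcome. Its asymptotic normality is known when the fitted outcome regression converges and remains in a Donsker class. Cross-fitting avoids the Donsker condition, but is justified under convergence or stability of the learner. In this article, we remove these conditions. We consider the mean of a bounded outcome that is missing at random, under a correct missingness model with a fixed number of bounded regressors. The proposed estimator arranges the folds on a circle and combines subsample refits of the learner, under an entropy penalty, within the bias-reducing fluctuation. We prove that the usual Wald interval then has asymptotically exact coverage, uniformly over all learners. The mean squared error is asymptotically no larger than if the learner had been trained on an additional, independent sample of size $n/2$. For every learning curve with a concave nondecreasing reciprocal, no estimator has a smaller worst-case risk, provided that the worst case includes arbitrarily small constant response probabilities. In particular, the fraction one half cannot in general be increased.

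**Keywords:** bias-reduced doubly robust estimation, cross-fitting, minimax risk, missing data, Stein's method, super-learning, uniform inference

## 1 Introduction

Nuisance working models are increasingly fitted by algorithms whose large-sample behavior is unknown. Doubly robust estimators [1] seem well suited to this practice. When the missingness model is correct, their estimating function is unbiased for every fixed outcome regression. One may therefore hope that the outcome learner affects only the length of a confidence interval, and never its validity.

Existing theory stops short of this. Vermeulen and Vansteelandt [2] extended bias-reduced doubly robust estimation [3] to data-adaptive outcome regression. Their Theorem 1 justifies a simple standard error under a correct parametric missingness model. It rests on five conditions that involve the learner: a Donsker condition, a Glivenko–Cantelli condition, two conditions of convergence to a fixed limit, and a condition on a second-order term. These are hard to verify for an ensemble of modern algorithms. Moreover, convergence to a fixed limit describes a learner that has essentially finished learning. It is a poor description when doubling the sample size would still change the fit appreciably.

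In this article, we modify the estimator so that none of the five conditions is needed. We retain the correct parametric missingness model, and take its regressors and the outcome to be bounded. Let $V_N$ be the variance of the influence function when the learner is trained on $N$ *external* observations. We establish two results.

1. For any $N\le n/2$, the studentized estimator is asymptotically standard normal, and $n$ times its mean squared error is at most $V_N+o(1)$. The learner is arbitrary, and both the learner and the data-generating law may change with $n$ (Theorem 1).
2. Suppose that $V_N\le v(N/n)$ for all $N\le n$, where $1/v$ is concave and nondecreasing. Then $v(1/2)$ is the smallest risk bound that any estimator can guarantee over all such learners and laws, when small response probabilities are allowed (Theorem 2).

Section 2 introduces the problem and the assumptions. Section 3 recalls bias reduction and illustrates how existing procedures can fail. Section 4 presents the proposal and Section 5 its optimality. We close with a discussion in Section 6. The two theorems are stated and proved in Appendices A and B.

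### 1.1 Overview of related work

Cross-fitting [4, 5] dispenses with Donsker conditions but retains convergence of the fit to a nonrandom limit; see also Chernozhukov et al. [6]. Without convergence, the folds can be correlated to first order, as Jiang et al. [7] showed for dimension proportional to $n$. Another line of work assumes algorithmic stability [8, 9]. Most recently, Fava [10] proved a central limit theorem for cross-fitting in nonregular problems under locality and mean-square stability conditions. Guo and Shah [11] calibrate multiple splits by subsampling, which requires their dependence to stabilize. Soloff et al. [12] showed that bagging makes any bounded learner stable. With subsamples of size proportional to $n$, their bound is of order $n^{-1/2}$, just short of the $o(n^{-1/2})$ used in [8, 9].

Two established methods do accommodate arbitrary learners. A single split into halves doubles the variance to $2V_{n/2}$. Online estimation [13] trains only on preceding observations, so that half of its terms use fits based on fewer than $n/2$ observations. If the law is fixed and $V_N$ converges, online estimation, or training on a vanishing fraction of the data, costs nothing to first order. Our guarantee holds without that assumption. Work on inference under an inconsistent missingness model [14–16] addresses a different question and requires an accurate outcome learner.

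Several of our ingredients are known. Avramidis and Wilson [17] used three cyclically arranged groups to obtain uncorrelated control-variate estimators. Stacking of subsample fits appears in Sapp et al. [18], and entropy-penalized aggregation in Koltchinskii [19]. Our least squares criterion and fluctuation covariate come from Rubin and van der Laan [20] and Cao et al. [21]. Our normal approximation is in the spirit of the Malliavin–Stein method [22]. To our knowledge, the new elements are the stability property in Lemma 1, its use to obtain normality for arbitrary learners, and the matching lower bound.

## 2 Doubly robust estimation of a mean with missing outcomes

We observe $n$ independent copies of $O=(X,R,RY)\sim P_0$, where $X\in\mathbb R^d$ and $R$ indicates that $Y$ is observed. The target is $\psi_0=E(Y)$. Write $\bar Q_0(X)=E(Y\mid X)$ and $g_0(X)=P_0(R=1\mid X)$. We use $Pf$ for $\int f\,dP$ and $P_n$ for the empirical distribution. The norm and inner product of $L_2(P_0)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The doubly robust estimating function is
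$$
D^*(\bar Q,g;\psi)(O)=\frac{R}{g(X)}\{Y-\bar Q(X)\}+\bar Q(X)-\psi .
$$

The missingness model is $g(\alpha)(X)=G\{\alpha^Tl(X)\}$, $\alpha\in\mathbb R^p$. Here $G:\mathbb R\to(0,1)$ has three continuous derivatives and $G'>0$. For a constant $c$ and an estimator $\hat\alpha_n$, we assume the following.

* **(C1)** $Y\in[0,1]$, $Y\perp\!\!\!\perp R\mid X$ and $\operatorname{var}(Y)\ge1/c$.
* **(C2)** $g_0=g(\alpha_0)$ with $|\alpha_0|\le c$ and $|l|\le c$, and the eigenvalues of $P_0(ll^T)$ are at least $1/c$.
* **(C3)** $\Pr(|\hat\alpha_n-\alpha_0|>n^{-1/3})=o(1/n)$.

For the logistic maximum likelihood estimator, (C3) follows from (C2). Indeed, by Hoeffding's inequality, with probability $1-o(1/n)$ the average score at $\alpha_0$ has norm at most $n^{-2/5}$ and the eigenvalues of $P_n(ll^T)$ exceed $1/(2c)$. The average log-likelihood is concave, and is then uniformly strongly concave on the unit ball around $\alpha_0$.

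A *learner* is any jointly measurable, possibly randomized, rule that turns $N$ observations into a function $\hat f_N:\mathbb R^d\to[0,1]$. The dimension $d$ is unrestricted.

## 3 Data-adaptive bias-reduced estimation

### 3.1 Estimation principle and a benchmark variance

Bias reduction in the direction of $\alpha$ [2] fluctuates an initial fit until the $\alpha$-gradient of the estimating function averages to zero. We use the linear fluctuation $f+\varepsilon^Tb(\alpha)$, where
$$
b(\alpha)=\frac{G'(\alpha^Tl)}{1-G(\alpha^Tl)}\,l,\qquad b_0=b(\alpha_0).
$$
With $\xi=R/g_0(X)-1$, we have $D^*(\bar Q,g_0;\psi_0)=Y-\psi_0+\xi\{Y-\bar Q(X)\}$. This function has mean zero, and
$$
\|D^*(\bar Q,g_0;\psi_0)\|^2=\operatorname{var}(Y)+P_0\Big[R\,\frac{1-g_0}{g_0^2}(Y-\bar Q)^2\Big]. \tag{1}
$$
Let $\varepsilon(f)$ minimize (1) over $\bar Q=f+\varepsilon^Tb_0$. Its normal equation is the population bias-reduction equation. Define
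$$
u(f)=D^*\{f+\varepsilon(f)^Tb_0,\,g_0;\psi_0\}.
$$
The maps $\varepsilon(\cdot)$ and $u(\cdot)$ are affine. Under (C1) and (C2), there is a constant $B$, depending only on $(c,p,G)$, such that for every $f$ with values in $[0,1]$,
$$
P_0u(f)=0,\qquad |u(f)|\le B,\qquad \|u(f)\|^2\ge1/c. \tag{2}
$$

Our benchmark is
$$
V_N=E\|u(\hat f_N)\|^2\le E\|D^*(\hat f_N,g_0;\psi_0)\|^2,
$$
where the expectation is over the learner and $N$ independent draws from $P_0$. Thus $V_N/n$ is the first-order variance for an analyst who receives $N$ extra observations for training and uses all $n$ original observations for estimation.

### 3.2 Illustration: failure of existing procedures

**Example 1.** Let $X$ be continuous and $Y\in(0,1)$. Suppose that the learner returns $Y_i$ at the covariate value of each responder and $1/2$ elsewhere. All observed residuals vanish, so the fluctuation in [2] leaves the fit unchanged. The resulting estimator converges to $E(RY)+P_0(R=0)/2$, which generally differs from $\psi_0$. Some modification of that estimator is therefore necessary. $\square$

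**Example 2.** Let $X$ be a uniform random sign, $R$ a fair Bernoulli variable and $Y$ an outcome with mean $1/2$, all independent, and take $l=1$. Consider the learner
$$
\hat f_N(x)=\tfrac12-\tfrac12\,x\,\operatorname{sign}\Big\{\sum_i(2R_i-1)X_i\Big\}.
$$
Let $W_k$ be the standardized sum of $(2R_i-1)X_i$ in fold $k$. The $W_k$ are asymptotically independent standard normal variables. With two-fold cross-fitting, the learner contributes an error proportional to
$$
W_1\operatorname{sign}(W_2)+W_2\operatorname{sign}(W_1)=\pm(|W_1|+|W_2|).
$$
As $\operatorname{var}(Y)$ decreases to zero, the limiting coverage of the nominal 95% interval approaches $0.95^2\approx0.90$.

Now use three folds, each evaluated with a fit from the next fold only. The terms $W_k\operatorname{sign}(W_{k+1})$, with indices modulo 3, are uncorrelated. However, their product is positive, and in the limit their sum has third moment $6(2/\pi)^{3/2}$. The standard error is now correct, but the limit is not normal. $\square$

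## 4 Extending bias-reduced doubly robust inference to arbitrary learners

### 4.1 Main idea

We arrange the folds so that no two of them are used to train for each other. This makes their contributions exactly uncorrelated, while allowing each fold to use half of the others for training.

The remaining problem in Example 2 is that a perturbation of order $n^{-1/2}$ in the training distribution changes the fit by order one. Perturbations of this size already occur among subsamples of the training data. We therefore refit the learner on many subsamples and seek the convex combination with the smallest variance, subject to a light entropy penalty. A perturbation of the training data can then be offset by reweighting the subsamples, at a negligible cost in the penalty. As a result, the combination is insensitive to such perturbations. Its variance is also no larger than the average variance of the individual fits.

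### 4.2 Implementation of the procedure

Choose $1\le N\le n/2$. Let $K$ be odd, with $K\to\infty$ and $K=O(\log\log n)$, and put
$$
m=\lfloor n/(K+2)\rfloor,\qquad M=n,\qquad \lambda=(\log n)^{-1/2}.
$$
Divide the sample into folds $I_1,\dots,I_K$ of size $m$ and a remainder $I_0$. Note that $Km/n\to1$. Let $P_{n,k}$ be the empirical distribution of $I_k$. The training set $T_k$ consists of $I_0$ and the $(K-1)/2$ folds that follow $I_k$ in the cyclic order of $1,\dots,K$. Then $|T_k|=n-(K+1)m/2\ge N+m/2$, and
$$
I_k\cap T_k=\emptyset,\qquad I_k\cap T_j=\emptyset\ \text{ or }\ I_j\cap T_k=\emptyset\quad(1\le j,k\le K). \tag{3}
$$

**Step 1: Estimator for the missingness mechanism.** Compute $\hat\alpha_n$ from the whole sample, for instance by maximum likelihood, and set $\hat g_n=g(\hat\alpha_n)$.

**Step 2: Initial estimators for the conditional mean outcome.** For each $k$, draw $M$ independent, uniformly random, ordered subsamples of size $N$ from $T_k$, each without replacement. Run the learner on them to obtain $f_{k1},\dots,f_{kM}$.

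**Step 3: Fluctuation.** For $w$ in the probability simplex, write $f_{k,w}=\sum_jw_jf_{kj}$. Let $(\hat w_k,\hat\varepsilon_k)$ minimize the convex criterion
$$
P_{n,k}\Big[R\,\frac{1-\hat g_n}{\hat g_n^2}\{Y-f_{k,w}-\varepsilon^Tb(\hat\alpha_n)\}^2\Big]+2\lambda\sum_{j=1}^Mw_j\log(Mw_j), \tag{4}
$$
and put $\hat Q_k=f_{k,\hat w_k}+\hat\varepsilon_k^Tb(\hat\alpha_n)$. The score equation for $\varepsilon$ is the bias-reduction equation of [2] within fold $k$:
$$
P_{n,k}\Big[R\,(Y-\hat Q_k)\frac{G'(\hat\alpha_n^Tl)}{\hat g_n^2}\,l\Big]=0. \tag{5}
$$

**Step 4: Estimating the target parameter.** Let $\hat\psi_n$ be $K^{-1}\sum_kP_{n,k}D^*(\hat Q_k,\hat g_n;0)$, truncated to $[0,1]$.

The procedure requires $O(n\log\log n)$ runs of the learner and $K$ convex programs.

### 4.3 Inference

The standard error has the same form as in [2]:
$$
\widehat{\mathrm{SE}}^2=\frac1{Km}\cdot\frac1K\sum_{k=1}^KP_{n,k}\big\{D^*(\hat Q_k,\hat g_n;\hat\psi_n)^2\big\}.
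$$
It needs no adjustment for the estimation of $\alpha$, the learner, or the dependence between folds. Theorem 1 in Appendix A shows that, under (C1)–(C3),
$$
\frac{\hat\psi_n-\psi_0}{\widehat{\mathrm{SE}}}\xrightarrow{d}\mathcal N(0,1),\qquad nE(\hat\psi_n-\psi_0)^2\le V_N+o(1).
$$
These statements hold along every sequence of laws and learners satisfying the conditions. Wald intervals and tests are therefore uniformly valid.

**Remark.** The fluctuated fit of [2] is itself a learner. If it converges to a fixed limit, as assumed there, and $N\to\infty$, then $V_N\le\sigma_0^2+o(1)$ by bounded convergence. Here $\sigma_0^2$ is the asymptotic variance in Theorem 1 of [2]. Thus no precision is lost to first order where that theorem applies.

## 5 Optimality

It is natural to ask whether a better construction could attain $V_n$, or at least $V_N$ for some training fraction above one half. Suppose that the learning curve is known to satisfy
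$$
V_N\le v(N/n),\qquad 1\le N\le n, \tag{6}
$$
where $1/v$ is concave and nondecreasing. This covers the power laws $v(t)=a_0+a_1t^{-\gamma}$ with $a_0\ge0$, $a_1>0$ and $0\le\gamma\le1$. With $N=\lfloor n/2\rfloor$, our estimator has normalized risk at most $v(1/2)+o(1)$, without using knowledge of $v$.

Theorem 2 in Appendix B shows that no estimator can guarantee a smaller constant for all values of $c$. This holds even if $g_0$ and $v$ are known and the learner may be run without limit. Taking $v(t)=1/t$ shows that Theorem 1 cannot be extended to $N=\lfloor\tau n\rfloor$ for any $\tau>1/2$, by any estimator.

For comparison, suppose that the fit at training fraction $t$ yields variance exactly $v(t)$. A single split then gives $v(t)/(1-t)$. Online estimation with optimal inverse-variance weights gives $\{\int_0^1dt/v(t)\}^{-1}$, which by Jensen's inequality exceeds $v(1/2)$ unless $1/v$ is affine. For $v(t)=1+1/t$, the best single split gives $5.83$, online estimation gives $3.26$, and the optimal value is $3$.

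## 6 Discussion

Under a correct parametric missingness model, valid Wald inference needs no assumption on the outcome learner. Half of the sample can be used for training at no first-order cost. Bias reduction has a specific role in this result. It removes the first-order effect of $\hat\alpha_n$, which would otherwise connect every fold to every other.

There are several limitations. As in Theorem 1 of [2], the missingness model must be correct, and we have added the assumption that its regressors are bounded. The influence functions are in general random and fold-specific. Our proof gives only a logarithmic rate of normal approximation, and we have not studied finite-sample performance or tuning. Finally, the lower bound uses small response probabilities and a concave $1/v$. Smaller risks may be attainable when all response probabilities are large or the learning curve has another shape.

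## Appendix

### A Asymptotic normality theorem

**Theorem 1 (Asymptotic normality with an arbitrary learner).** *Fix $c$, $p$ and $G$, and assume (C1)–(C3). Let $1\le N\le n/2$. The learner is arbitrary, and it may change with $n$, as may $N$, $d$, $l$ and $P_0$. There are functions $Q_k^\circ$, depending on the sample only through $T_k$, such that the following hold with*
$$
U_k^\circ=D^*(Q_k^\circ,g_0;\psi_0),\qquad \sigma_n^2=K^{-1}\sum_k\|U_k^\circ\|^2.
$$

*(a) $\hat\psi_n-\psi_0=K^{-1}\sum_kP_{n,k}U_k^\circ+o_p(n^{-1/2})$ and $n\widehat{\mathrm{SE}}^2=\sigma_n^2+o_p(1)$.*

*(b) $(\hat\psi_n-\psi_0)/\widehat{\mathrm{SE}}$ converges in distribution to $\mathcal N(0,1)$.*

*(c) $E\sigma_n^2\le V_N$ and $nE(\hat\psi_n-\psi_0)^2\le V_N+o(1)$.*

*(d) If $E\|\hat f_N-\bar Q_0\|^2\to0$, then $\hat\psi_n-\psi_0=P_nD^*(\bar Q_0,g_0;\psi_0)+o_p(n^{-1/2})$, so that $\hat\psi_n$ has the efficient influence function.*

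The proof uses two lemmas. Throughout, $n$ is sufficiently large and $C$ denotes constants depending only on $(c,p,G)$. Note that $e^{C/\lambda}=n^{o(1)}$.

#### A.1 Stability of the penalized combination

Let $\mu$ be the law of $u(f)$ for some random function $f$ with values in $[0,1]$. For $r\in L_2(P_0)$, define
$$
\Lambda_\mu(r)=\lambda\log\int e^{-\langle r,u\rangle/\lambda}\,d\mu(u),\qquad r(\mu)=\arg\min_r\{\tfrac12\|r\|^2+\Lambda_\mu(r)\}.
$$
The objective is 1-strongly convex, so $r(\mu)$ is the unique solution of
$$
r=\frac{\int u\,e^{-\langle r,u\rangle/\lambda}\,d\mu(u)}{\int e^{-\langle r,u\rangle/\lambda}\,d\mu(u)}. \tag{7}
$$
We use the right-hand side as its pointwise version. Since $u(\cdot)$ is affine, $r(\mu)$ is again of the form $u(f)$ and satisfies (2).

Put $\Delta(\mu,\mu')=\sup_{\|r\|\le B}|\Lambda_\mu(r)-\Lambda_{\mu'}(r)|$. Adding the strong convexity inequalities at the two minimizers gives
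$$
\|r(\mu)-r(\mu')\|^2\le2\Delta(\mu,\mu'). \tag{8}
$$

Next, let $\Phi(u)=(u^{\otimes j}/\sqrt{j!\,\lambda^j})_{j\ge0}$, an element of the Hilbert sum of the tensor powers of $L_2(P_0)$. Then $\langle\Phi(u),\Phi(u')\rangle=e^{\langle u,u'\rangle/\lambda}$. For $\|r\|\le B$, the integral in $\Lambda_\mu(r)$ equals $\langle\Phi(-r),\mu\Phi\rangle$ and is at least $e^{-B^2/\lambda}$. Hence
$$
\Delta(\mu,\mu')\le\lambda e^{3B^2/(2\lambda)}\|\mu\Phi-\mu'\Phi\|,\qquad \|\Phi(u)\|\le e^{B^2/(2\lambda)}\quad(\|u\|\le B). \tag{9}
$$

Let $\eta=m/(4n)$, which is of order $1/K$. Given a collection $T$ of observations, discard each independently with probability $\eta$. If at least $N$ remain, let $f$ be the learner's fit to a uniformly random ordered selection of $N$ of them. Otherwise, let $f\equiv1/2$. Write $\mu_T$ for the law of $u(f)$ given $T$.

**Lemma 1.** *Fix any $T$. Obtain $T^-$ by deleting its members independently with probabilities $e_i\le B/\sqrt m$, at most $m$ of which are nonzero. Then*
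$$
E\|r(\mu_T)-r(\mu_{T^-})\|^2\le C\delta_n^2,\qquad\text{where }\delta_n^2=K\sqrt\lambda .
$$

*Proof.* Let $\bar\mu=E\mu_{T^-}$. By (8), it suffices to bound $\Delta(\mu_T,\bar\mu)$ and $E\Delta(\bar\mu,\mu_{T^-})$.

Let $J_i$ indicate that observation $i$ is available when the $N$ observations are selected. Under both $\mu_T$ and $\bar\mu$, the $J_i$ are independent Bernoulli variables. Their means are $1-\eta$ and $(1-\eta)(1-e_i)$, respectively, and the law of $f$ given $J$ is the same.

The likelihood ratio $L$ between the two laws of $J$, in either direction, is a product of independent factors $L_i$ with mean one and $|L_i-1|\le e_i/\eta$. Since $L_i\le e^{L_i-1}$ and $\sum e_i^2\le B^2$, Hoeffding's lemma gives
$$
\log EL^q\le q^2B^2/(2\eta^2),\qquad q>1.
$$
If $|F|\le\beta$ and $q'=q/(q-1)$, then $Ee^{q'F}\le e^{(q'-1)\beta}Ee^F$ and $\log Ee^F\ge-\beta$. Hölder's inequality therefore yields
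$$
\log E(Le^F)\le\frac{\log EL^q}{q}+\frac{\log Ee^{q'F}}{q'}\le\frac{qB^2}{2\eta^2}+\frac{2\beta}q+\log Ee^F.
$$
Apply this in both directions with $F=-\langle r,u(f)\rangle/\lambda$, $\beta=B^2/\lambda$ and $q=\eta/\sqrt\lambda>1$. We obtain
$$
\Delta(\mu_T,\bar\mu)\le\tfrac52B^2\sqrt\lambda/\eta\le CK\sqrt\lambda.
$$

For the second term, let $A_i$ indicate that $i\in T^-$, and let $J_i$ be $A_i$ times an independent Bernoulli$(1-\eta)$ variable. With $\Psi(J)=E[\Phi\{u(f)\}\mid J]$, we have $\mu_{T^-}\Phi=E(\Psi\mid A)$ and $\bar\mu\Phi=E\Psi$. Expand $\Psi=\sum_S\Psi_S\prod_{i\in S}\bar J_i$ in the orthonormal products of the standardized variables $\bar J_i$. The variables $E(\bar J_i\mid A_i)$ are independent and centered, with variances
$$
\rho_i^2=\frac{(1-\eta)^2e_i(1-e_i)}{\operatorname{var}(J_i)}\le\frac{e_i}\eta.
$$
Consequently,
$$
E\|\mu_{T^-}\Phi-\bar\mu\Phi\|^2=\sum_{S\ne\emptyset}\|\Psi_S\|^2\prod_{i\in S}\rho_i^2\le\frac{B}{\eta\sqrt m}\,e^{B^2/\lambda}.
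$$
By (9), $E\Delta(\bar\mu,\mu_{T^-})\le n^{-1/4+o(1)}\le\delta_n^2$. $\square$

#### A.2 Normal approximation

Define
$$
U_k=r(\mu_{T_k}),\qquad Z_k=\sqrt m\,P_{n,k}U_k,\qquad S=\sum_kZ_k,\qquad s^2=\sum_k\|U_k\|^2 .
$$
By (2), $K/c\le s^2\le KB^2$.

**Lemma 2.** *$W=S/s$ converges in distribution to $\mathcal N(0,1)$.*

*Proof.* We use the following form of Stein's method [23, Lemma 2.4]. The Wasserstein distance between $W$ and $\mathcal N(0,1)$ is at most the supremum of $|E\{WF(W)-F'(W)\}|$ over functions with $|F|\le2$, $|F'|\le2$ and $F'$ 2-Lipschitz. Fix such an $F$, a fold $k$ and $\theta\in(0,1]$.

*A tilted sample.* Put $h=\theta U_k/\sqrt m$, with positive and negative parts $h_+$ and $h_-$. This function depends only on $T_k$, has mean zero, and satisfies $|h|\le B/\sqrt m\le1/2$.

Independently for $i\in I_k$, flag $O_i$ with probability $h_-(O_i)$. Replace each flagged observation by a draw from the law with density $h_+/P_0h_+$ with respect to $P_0$. Leave all other observations unchanged, and mark quantities computed from the new sample with a tilde.

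Given the observations outside $I_k$, the $\tilde O_i$, $i\in I_k$, are independent with density $1+h$. The new sample thus has likelihood ratio $L=\prod_{i\in I_k}\{1+h(O_i)\}$ relative to the original one. With $\varphi(S,s)=F(S/s)/s$, this gives
$$
E\{(L-1)\varphi(S,s)\}=E\{\varphi(\tilde S,\tilde s)-\varphi(S,s)\}. \tag{10}
$$

*The change in each fold.* There are three cases.

(i) For fold $k$, we have $\tilde U_k=U_k$. Given the observations outside $I_k$, the difference $\tilde Z_k-Z_k$ has mean $\theta\|U_k\|^2$ and variance at most $4B^3/\sqrt m$.

(ii) If $j\ne k$ and $I_k\cap T_j=\emptyset$, then $\tilde U_j=U_j$ and $\tilde Z_j=Z_j$.

(iii) Suppose that $I_k\subset T_j$. Removing the flagged indices from $T_j$ or from $\tilde T_j$ leaves the same collection $T_j^-$. Given the original sample, the flags are independent with probabilities $h_-(O_i)$. Given the new sample, they are independent with probabilities $h_+(\tilde O_i)/\{1+h_+(\tilde O_i)\}$. Both are at most $B/\sqrt m$. Two applications of Lemma 1 therefore give $E\|\tilde U_j-U_j\|^2\le C\delta_n^2$.

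In case (iii), the pair $(U_j,\tilde U_j)$ depends on the original sample only through $T_j\cup T_k$. By (3), this set is disjoint from $I_j$. Since $\tilde U_j-U_j$ has mean zero under $P_0$,
$$
E(\tilde Z_j-Z_j)^2=E\|\tilde U_j-U_j\|^2\le C\delta_n^2.
$$

Combining the three cases,
$$
E\big|\tilde S-S-\theta\|U_k\|^2\big|\le CK\delta_n,\qquad E(\tilde s-s)^2\le CK\delta_n^2,\qquad E\tilde S^2\le CK^2.
$$

*The Stein identity.* For $s\ge c^{-1/2}$, the functions $\varphi$ and $\partial\varphi/\partial S$ are bounded, the latter is Lipschitz in $S$, and $|\partial\varphi/\partial s|\le C(1+|S|)$. By the Cauchy–Schwarz inequality and a Taylor expansion, the right-hand side of (10) equals
$$
\theta E\{F'(W)\|U_k\|^2/s^2\}+O(\theta^2+K^2\delta_n).
$$
For the left-hand side, expand the product $L$ into conditionally orthogonal terms. Its linear term is $\theta Z_k$, so
$$
E(L-1-\theta Z_k)^2\le\sum_{j\ge2}\binom mj\Big(\frac{\theta^2B^2}{m}\Big)^j\le C\theta^4.
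$$
The left-hand side is thus $\theta E\{Z_kF(W)/s\}+O(\theta^2)$. Dividing by $\theta$ and summing over $k$ gives
$$
|E\{WF(W)-F'(W)\}|\le CK(\theta+K^2\delta_n/\theta).
$$
With $\theta=K\delta_n^{1/2}$, the bound is $CK^{9/4}\lambda^{1/8}$, which tends to zero. $\square$

#### A.3 Proof of Theorem 1

*The population combination.* Let $w_k^\circ$ minimize
$$
\mathcal J_k(w)=\|u(f_{k,w})\|^2+2\lambda\sum_jw_j\log(Mw_j)
$$
over the simplex. Put $\varepsilon_k^\circ=\varepsilon(f_{k,w_k^\circ})$ and $Q_k^\circ=f_{k,w_k^\circ}+\varepsilon_k^{\circ T}b_0$, so that $U_k^\circ=u(f_{k,w_k^\circ})$.

The penalty is nonnegative and vanishes at equal weights. By convexity, $\|U_k^\circ\|^2\le M^{-1}\sum_j\|u(f_{kj})\|^2$. Each subsample consists marginally of $N$ independent draws from $P_0$, so
$$
E\|U_k^\circ\|^2\le V_N. \tag{11}
$$

Given all observations outside $I_k$ and the randomization in Step 2, the average $P_{n,k}U_k^\circ$ has mean zero. If $j\ne k$ and $I_k\cap T_j=\emptyset$, this conditioning fixes $P_{n,j}U_j^\circ$. By (3), the $K$ averages are therefore uncorrelated, and
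$$
E\Big(K^{-1}\sum_kP_{n,k}U_k^\circ\Big)^2=\frac{E\sigma_n^2}{Km}\le\frac{V_N}{Km}. \tag{12}
$$

*The fitted combination.* On the simplex, $Y-f_{k,w}=\sum_jw_j(Y-f_{kj})$. The first term of (4) is therefore a quadratic form in $(w,\varepsilon)$.

Consider the $O(n^2)$ functions whose $P_{n,k}$-averages are the coefficients of this form when $\hat\alpha_n$ is replaced by $\alpha_0$. Add the functions $\xi f_{kj}$ and the entries of $\xi b_0$ and $\xi\,\partial b(\alpha_0)/\partial\alpha$. All are uniformly bounded and independent of $I_k$. By Hoeffding's inequality, a union bound and (C3), there is an event $\mathcal E$ of probability $1-o(1/n)$ on which:

* $|\hat\alpha_n-\alpha_0|\le n^{-1/3}$;
* for every $k$, all these averages are within $\gamma_n=C\sqrt{\log n/m}$ of their $P_0$-means.

On $\mathcal E$, the coefficients of the quadratic form in (4) are within $Cn^{-1/3}$ of those of the last term of (1). By (C2), the $\varepsilon$-block of the latter has eigenvalues bounded away from zero. Hence, uniformly in $w$, the minimizer of (4) over $\varepsilon$ is within $Cn^{-1/3}$ of $\varepsilon(f_{k,w})$. The minimum is within $Cn^{-1/3}$ of $\mathcal J_k(w)-\operatorname{var}(Y)$.

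By Pinsker's inequality, $\sum_j w_j\log w_j$ is 1-strongly convex for the $\ell_1$ norm. Thus $\mathcal J_k(w)-\mathcal J_k(w_k^\circ)\ge\lambda|w-w_k^\circ|_1^2$, and on $\mathcal E$,
$$
|\hat w_k-w_k^\circ|_1+|\hat\varepsilon_k-\varepsilon_k^\circ|+\sup|\hat Q_k-Q_k^\circ|\le Cn^{-1/6}\lambda^{-1/2}\le n^{-1/7}. \tag{13}
$$

*Parts (a) and (c).* We have
$$
P_{n,k}D^*(\hat Q_k,\hat g_n;\psi_0)-P_{n,k}U_k^\circ
=P_{n,k}\Big[R(Y-\hat Q_k)\Big(\frac1{\hat g_n}-\frac1{g_0}\Big)\Big]-P_{n,k}\{\xi(\hat Q_k-Q_k^\circ)\}.
$$
Work on $\mathcal E$. In the first term, expand $1/g(\alpha_0)$ around $\hat\alpha_n$. The linear part vanishes by (5), leaving $O(n^{-2/3})$. For the second term, write
$$
\hat Q_k-Q_k^\circ=\sum_j(\hat w_{kj}-w_{kj}^\circ)f_{kj}+(\hat\varepsilon_k-\varepsilon_k^\circ)^Tb_0+\hat\varepsilon_k^T\{b(\hat\alpha_n)-b_0\}.
$$
Since $E(\xi\mid X)=0$, (13) and a second-order expansion of $b$ bound that term by $C(n^{-1/7}\gamma_n+n^{-2/3})$.

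Thus, on $\mathcal E$, the untruncated estimator differs from $\psi_0+K^{-1}\sum_kP_{n,k}U_k^\circ$ by at most a deterministic $o(n^{-1/2})$. Truncation cannot increase the error, and bounds it by one outside $\mathcal E$. Together with (11) and (12), this proves (c).

Because $\psi_0(1-\psi_0)\ge\operatorname{var}(Y)\ge1/c$, truncation is inactive with probability tending to one. This proves the expansion in (a). By (13), $D^*(\hat Q_k,\hat g_n;\hat\psi_n)-U_k^\circ$ is $o_p(1)$ in supremum norm, uniformly in $k$. Also, $E|P_{n,k}(U_k^\circ)^2-\|U_k^\circ\|^2|\le B^2/\sqrt m$. Hence $n\widehat{\mathrm{SE}}^2=\sigma_n^2+o_p(1)$.

*Part (b).* Let $\hat\mu_k$ be the empirical law of $u(f_{k1}),\dots,u(f_{kM})$. The first-order condition for $\mathcal J_k$ is
$$
w_{kj}^\circ\propto\exp\{-\langle U_k^\circ,u(f_{kj})\rangle/\lambda\}.
$$
By (7), $U_k^\circ=r(\hat\mu_k)$.

In the definition of $\mu_{T_k}$, the expected number of remaining observations is at least $N+m/4$. Fewer than $N$ therefore remain with probability at most $\exp\{-m^2/(8n)\}$. Conditionally on at least $N$ remaining, the selection has the same law as in Step 2. It follows that
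$$
E\|\hat\mu_k\Phi-\mu_{T_k}\Phi\|\le e^{B^2/(2\lambda)}\big\{M^{-1/2}+2e^{-m^2/(8n)}\big\}.
$$
By (8), (9) and the independence of $(U_k^\circ,U_k)$ from $I_k$,
$$
E\{\sqrt m\,P_{n,k}(U_k^\circ-U_k)\}^2=E\|U_k^\circ-U_k\|^2\le n^{-1/2+o(1)}.
$$
Part (a) now gives
$$
\sqrt{Km}\,(\hat\psi_n-\psi_0)=S/\sqrt K+o_p(1),\qquad Km\,\widehat{\mathrm{SE}}^2=s^2/K+o_p(1).
$$
Since $s^2/K\in[1/c,B^2]$, part (b) follows from Lemma 2.

*Part (d).* Write $D_0=D^*(\bar Q_0,g_0;\psi_0)$. For any bounded $\bar Q$, the difference $D^*(\bar Q,g_0;\psi_0)-D_0=-\xi(\bar Q-\bar Q_0)$ is orthogonal to $D_0$. By (11),
$$
E\|U_k^\circ-D_0\|^2\le V_N-\|D_0\|^2\le CE\|\hat f_N-\bar Q_0\|^2\to0.
$$
The argument for (12) then shows that $K^{-1}\sum_kP_{n,k}(U_k^\circ-D_0)=o_p(n^{-1/2})$. Finally, $K^{-1}\sum_kP_{n,k}D_0-P_nD_0$ has mean zero and variance $\{1/(Km)-1/n\}\|D_0\|^2=o(1/n)$. $\square$

### B Minimax lower bound

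**Theorem 2 (Optimality of the half-sample variance).** *Let $v:(0,1]\to(0,\infty)$ be such that $1/v$ is concave and nondecreasing, and let $\epsilon>0$. There are constants $c$ and $g\in(0,1)$ and, for all large $n$, a learner and a family $\mathcal P_n$ of laws with the following properties.*

*(a) Each law satisfies (C1), satisfies (C2) with logistic $G$, $l=1$ and $g_0\equiv g$, and satisfies (6).*

*(b) Every estimator $\tilde\psi_n$ satisfies $\sup_{P_0\in\mathcal P_n}nE(\tilde\psi_n-\psi_0)^2\ge v(1/2)-\epsilon$.*

*Proof.* A supporting line of $1/v$ at $1/2$ has nonnegative slope and intercept. Increasing both slightly gives $c_0,c_1>0$ and a margin $\epsilon'>0$ such that
$$
\frac1{c_0+c_1t}\le v(t)-\epsilon'\quad(0<t\le1),\qquad \frac1{c_0+c_1/2}>v(1/2)-\epsilon. \tag{14}
$$

*A prior on laws.* Let $D=n^5$, and write $[z]$ for the truncation of $z$ to $[0,1]$. Draw $\theta$ from the squared-cosine density on the interval $1/2\pm n^{-1/4}$, whose Fisher information is $O(n^{1/2})$. For $x\ne x'$ in $\{1,\dots,D\}$, independently draw
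$$
a_x\sim\mathcal N(0,g/c_0),\qquad \zeta_{xx'}=\zeta_{x'x}\sim\mathcal N(0,ng^2/c_1),
$$
and set
$$
A_x=\theta+a_x,\qquad H_{xx'}=A_x+A_{x'}-\theta+\zeta_{xx'}.
$$
With $\iota$ a Borel isomorphism from $\mathbb R^D$ onto $[0,1)$, put
$$
y_x=n^{-1}\big\{\lfloor(n-1)[A_x]\rfloor+\iota(A_x,(H_{xx'})_{x'\ne x})\big\}.
$$
Then $y_x\in[0,1]$ and $|y_x-[A_x]|\le2/n$. Observing $y_x$ is equivalent to observing $A_x$ and row $x$ of $H$.

Under the resulting law $P_0$, the covariate $X$ is uniform on $\{1,\dots,D\}$, $Y=y_X$, and $R$ is an independent Bernoulli$(g)$ variable.

*Information in a sample.* Let $\mathcal S$ be the set of distinct covariate values among the responders, and $q=|\mathcal S|$. Apart from the ancillary pairs $(X_i,R_i)$, a sample is equivalent to three groups of variables:
$$
\begin{aligned}
A_x&=\theta+a_x&&(x\in\mathcal S),\\
A_x+A_{x'}-H_{xx'}&=\theta-\zeta_{xx'}&&(x,x'\in\mathcal S,\ x<x'),\\
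H_{xx'}-A_x&=a_{x'}+\zeta_{xx'}&&(x\in\mathcal S,\ x'\notin\mathcal S).
\end{aligned}
$$
Given $\theta$ and $\mathcal S$, the groups are independent, and the law of the third is free of $\theta$. For a sample of size $n$, the Fisher information about $\theta$ is therefore
$$
E\Big\{q\,\frac{c_0}g+\binom q2\frac{c_1}{ng^2}\Big\}\le n(c_0+c_1/2). \tag{15}
$$

*The learner.* Given $N$ observations and $x'\notin\mathcal S$, let $\hat a_{x'}$ be the conditional mean of $a_{x'}$ given the third group. The learner predicts $[1/2+\hat a_{x'}]$ at such points, and $1/2$ on $\mathcal S$.

Let $e_N=E\{[A_X]-\hat f_N(X)\}^2$, where the training sample and the test point are drawn from $P_0$. By (1),
$$
V_N\le\operatorname{var}(Y)+e_N/g+O(1/n).
$$
The conditional variance of $a_{x'}$ is $g/\{c_0+c_1q/(ng)\}$. Moreover, $E|q-Ng|=O(\sqrt n)$, $|\theta-1/2|\le n^{-1/4}$, and the test point lies in $\mathcal S$ with probability at most $n/D$. Thus, uniformly in $\theta$ and $N\le n$,
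$$
E(e_N\mid\theta)\le\frac g{c_0+c_1N/n}+o(1).
$$

The quantity $e_N$ averages $[0,1]$-valued terms over $(N+1)$-tuples of covariate values. Given $\theta$, terms for disjoint tuples are independent. Hence $\operatorname{var}(e_N\mid\theta)\le(n+1)^2/D$. By Chebyshev's inequality and a union bound, $e_N\le E(e_N\mid\theta)+n^{-1/4}$ for all $N\le n$, with prior probability $1-o(1/n)$.

Let $\omega=\operatorname{var}([1/2+a_1])\in(0,g/c_0]$. Chebyshev's inequality also gives $\omega/2\le\operatorname{var}(Y)\le2g/c_0$ with prior probability $1-o(1/n)$.

Let $\mathcal P_n$ consist of the laws for which both events hold. If $2g/c_0<\epsilon'$, then (14) gives (a), for a suitable $c$ and all large $n$.

*The risk.* Put $\chi(\theta)=E([\theta+a_1]\mid\theta)$. Under the prior, $E\{\psi_0-\chi(\theta)\}^2=O(n^{-2})$. Also, $\chi'(\theta)\to\Pr(|a_1|<1/2)$ uniformly on the support of the prior.

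The van Trees inequality [24] bounds the Bayes risk for $\chi(\theta)$ from below by $\{E\chi'(\theta)\}^2$, divided by the sum of the expected sample information and the prior information. By (15),
$$
\liminf_n\ \inf_{\tilde\psi_n}\ nE(\tilde\psi_n-\psi_0)^2\ge\frac{\Pr(|a_1|<1/2)^2}{c_0+c_1/2},
$$
where the expectation includes the prior. We may assume that $\tilde\psi_n\in[0,1]$, so laws outside $\mathcal P_n$ contribute $o(1/n)$ to the Bayes risk. Finally, $\Pr(|a_1|<1/2)\to1$ as $g\to0$. By (14), part (b) holds for sufficiently small $g$. $\square$

**Remark.** The construction stores information in the low-order digits of $Y$ to obtain the exact constant. The threshold one half also appears with a binary outcome and a categorical covariate.

To see this, fix $\tau\in(1/2,1]$ and $\nu>0$. Let $X$ be uniform on $D=\lceil ng/\nu\rceil$ categories, with $Y=y_X\in\{0,1\}$ and $g_0\equiv g$. Let the learner return the outcome observed in a category, or $1/2$ if there is none. By (1),
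$$
V_{\lfloor\tau n\rfloor}\le(g+e^{-\tau\nu})/(4g)+o(1).
$$

Draw $\pi$ from the Beta$(\sqrt n,\sqrt n)$ law, and then draw the $y_x$ independently from Bernoulli$(\pi)$. Laws with $\psi_0\notin[1/4,3/4]$ have prior probability $o(1/n)$ and may be discarded. If outcomes are observed in $q$ categories and $\hat\pi$ is the posterior mean, the beta-binomial formula gives
$$
\operatorname{var}(\psi_0\mid\text{data})=\hat\pi(1-\hat\pi)\,\frac{(D-q)(D+2\sqrt n)}{D^2(q+2\sqrt n+1)}.
$$
Here $\hat\pi\to1/2$ and $q/D\to1-e^{-\nu}$ in probability. By Fatou's lemma, $n$ times the Bayes risk is asymptotically at least $\nu/\{4g(e^\nu-1)\}$. As $g\to0$, the ratio of this quantity to the bound on $V_{\lfloor\tau n\rfloor}$ tends to
$$
\frac{\nu e^{\tau\nu}}{e^\nu-1}=1+(\tau-\tfrac12)\nu+O(\nu^2),
$$
which exceeds one for small $\nu$.
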